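# AN EXACT CONTROL PROBLEM FOR THE THICKNESS OF A PLATE WITH AN OBSTACLE

Claude

*Autonomous unpublished manuscript*

We ask which deflections the free edge of a Kirchhoff plate over an obstacle can be made to take, under finitely many loads, by a choice of its thickness. Bock and Lovíšek [2] proved for one load that a best thickness exists in a bounded subset of $H^2$. They asked for more information on the solutions of this nonconvex problem. Here the thickness is only measurable and lies between two positive constants, which are not prescribed.

Let the plate be simply connected, and let the obstacle lie below the rest plane at the boundary and above it somewhere inside. Let the load cases consist of a common load with compact support in the interior and of distinct forces on the free edge. We prove that targets of class $W^{2,p}$, $p>2$, which clear the obstacle at the boundary, are attained **exactly** if and only if they are strictly cyclically monotone with respect to the loads. For one load every such target is attained. Without the obstacle and the interior load, and for linearly independent edge forces, the exact condition is Maxwell–Betti reciprocity together with positivity of the work.

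The closest earlier results that we know concern limits or discrete structures. Milton and Cherkaev [13] obtained all positive elasticity tensors as composites, and Camar-Eddine and Seppecher [5] found the closure of the three-dimensional elastic energies. Responses of spring networks were characterized in [10]. Planar resistor networks obey further sign conditions [8]. In the present paper whole deflection curves are matched exactly by one plate with a finite ratio of thicknesses, and unilateral contact is included. The method is related to convex integration with a constraint [14] and to the boundary refinement in [11]. A different flexibility phenomenon for measurable coefficients appears in [15].

## 1. The Realization Theorem

A *tensor* is a symmetric linear operator on the symmetric $2\times2$ matrices. Let $\mathcal M_\kappa$ be the set of tensors with spectrum in $(1/\kappa,\kappa)$. We fix a positive definite tensor $\mathsf L$. A *$t$-design* is a field $a\mathsf L$, where $a$ is measurable with values in $\{1/t,t\}$.

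A *state* on a bounded open set $U\subset\mathbb R^2$ consists of a deflection $u\in H^2(U)$ and a symmetric moment field $S\in L^2(U)$ with $\operatorname{div}\operatorname{div}S=0$. For a *system* $w=(u_i,S_i)_{i=1}^N$ of states we put $|w|=\sum(|D^2u_i|+|S_i|)$ and define the *work matrix*

$$W_U(w)_{ij}=\int_U S_i:D^2u_j\,dx. \tag{1}$$

For a vector field $v=(v^1,v^2)$ let $S[v]$ have the entries $S_{11}=-\partial_2v^1$, $S_{22}=\partial_1v^2$, $2S_{12}=\partial_1v^1-\partial_2v^2$. Then

$$S[v]:D^2u\;dx_1\wedge dx_2=d(v\cdot d\nabla u). \tag{2}$$

The cofactor matrix of $S[v]$ is the symmetric gradient of $(v^2,-v^1)$; this is the classical analogy with plane elasticity (see [12]). Thus Korn's inequalities apply. By Saint-Venant's theorem [6], every moment field on a square has a *potential* $v\in H^1$, unique up to a *null potential* $\rho=c+\omega x$, $c\in\mathbb R^2$, $\omega\in\mathbb R$.

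If $\ell,\ell'$ are the tangent planes of a smooth $u$ at the ends of a path $\gamma$, then

$$\int_\gamma\rho\cdot d\nabla u=\langle\rho,\ell'-\ell\rangle,\qquad \langle c+\omega x,\;b_0+b\cdot x\rangle=c\cdot b-\omega b_0. \tag{3}$$

We identify null potentials and affine functions with $\mathbb R^3$ so that this pairing is the scalar product.

Two systems are *equivalent* if $\tilde u_i-u_i\in H^2_0(U)$ and $\tilde S_i-S_i=S[\psi_i]$ with $\psi_i\in H^1_0(U)$. They have the same work matrix and the same boundary forces:

$$\int_U\tilde S_i:D^2\zeta=\int_US_i:D^2\zeta\quad\text{for every }\zeta\in H^2(U). \tag{4}$$

A system is *$(t,\varepsilon)$-realizable* if there are an equivalent system and one $t$-design such that

$$\tilde S_i=a\mathsf LD^2\tilde u_i,\qquad\|\tilde u_i-u_i\|_\infty\le\varepsilon,\qquad i=1,\dots,N. \tag{5}$$

Its work matrix is then symmetric and nonnegative.

**Theorem 1.** *Let $U$ be a bounded connected Lipschitz domain, $N\ge1$, $p>2$ and $\Lambda,\varepsilon>0$. There is $t_0$ such that every system of $N$ states with $\|w\|_{L^p(U)}\le\Lambda$ and with a symmetric work matrix $W_U(w)\ge I/\Lambda$ is $(t,\varepsilon)$-realizable for every $t\ge t_0$.*

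We first treat two states, and then rearrange $N$ states so that at most two are nonzero at each point.

Realizations can be *patched*. Suppose that $U$ is, up to a null set, a countable disjoint union of open sets $U_k$, and that $w$ is $(t,\varepsilon)$-realizable on each. Since $S[\psi]$ is orthogonal to Hessians for $\psi\in H^1_0$, (5) gives $\|\tilde w-w\|_{L^2(U_k)}\le C_t\|w\|_{L^2(U_k)}$. The corrections can therefore be summed, and $w$ is $(t,\varepsilon)$-realizable on $U$.

We use the following standard facts on H-convergence of uniformly bounded and uniformly positive tensor fields [1, 4, 17]. It is metrizable, compact and local, and it follows from convergence almost everywhere. It implies weak $H^2$ convergence, hence uniform convergence, of solutions of Dirichlet problems. Layered media converge to the usual laminates.

The first lemma is a version of the result of [13].

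**Lemma 1.** *For every $\kappa$ there is $t(\kappa)$ such that for $t\ge t(\kappa)$ every measurable field with values in $\mathcal M_\kappa$ is an H-limit of $t$-designs.*

*Proof.* Let $\mathcal G_t$ be the set of constant H-limits of $t$-designs. By the facts above it suffices to prove $\overline{\mathcal M}_\kappa\subset\mathcal G_t$.

Let $n$ be a unit vector and $nn=n\otimes n$. A nonnegative tensor with $c=\mathsf Ann:nn>0$ has a unique representation

$$\mathsf A=c\,F\otimes F+R_n(\mathsf A),\qquad F:nn=1,\quad R_n(\mathsf A)nn=0. \tag{6}$$

In layers with normal $n$ the curvature is constant modulo $nn$, and $S:nn$ is constant. Hence lamination averages the coordinates $\Phi_n=(1/c,F,R_n)$, and $\Phi_n(\mathcal G_t)$ is convex.

Let $\mathcal G$ be the cone of positive definite $\mathsf A$ such that $\operatorname{dist}(s\mathsf A,\mathcal G_t)\to0$ as $t\to\infty$, for every $s>0$. It is relatively closed and stable under lamination. Laminate $\mathsf L/t$ with the fraction $s/t$ of $t\mathsf L$, first with normal $n$ and then with normal $n'\ne\pm n$. The limit shows that $R_n(\mathsf L)+R_{n'}(\mathsf L)\in\mathcal G$.

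For $\mathsf A,\mathsf B\in\mathcal G$, laminating $\mathsf A$ with the fraction $\theta\to0$ of $\mathsf B/\theta$ gives $\mathsf A+R_n(\mathsf B)\in\mathcal G$. Replace $\mathsf B$ by $\theta\mathsf B+R_{n'}(\mathsf B)$ and let $\theta\to0$. Then $\mathsf A+R_n(R_{n'}(\mathsf B))\in\mathcal G$. The added tensor has kernel $\operatorname{span}(nn,n'n')$. Every indefinite matrix is orthogonal to two such matrices $nn$, $n'n'$. By scaling and closedness, $\mathcal G$ contains every positive definite sum $\sum F_k\otimes F_k$ with $\det F_k\le0$.

Now let $\mathsf A$ be any positive definite tensor. In (6), $R_n(\mathsf A)$ is a sum of terms $F_k\otimes F_k$ with $F_k:nn=0$, so that $\det F_k\le0$. The matrices $F_\pm=F\pm s(n\otimes n^\perp+n^\perp\otimes n)$ are indefinite for large $s$. Thus $cF_\pm\otimes F_\pm+R_n(\mathsf A)\in\mathcal G$, and $\mathsf A$ is their laminate in equal proportions. So $\mathcal G$ contains all positive definite tensors.

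In the coordinates $\Phi_n$, each of them is interior to a simplex whose vertices are approximated by $\mathcal G_t$. Convexity and compactness finish the proof. ∎

Let $N=2$, and let the deflections and potentials be smooth. Put $E_i=D^2u_i$ and $G_{ij}=S_i:E_j$. The pair is *reciprocal* where $G$ is symmetric. It is *$\kappa$-regular* where $E_1,E_2$ are independent and $S_i=\mathsf AE_i$ for a smooth $\mathsf A$ with values in $\mathcal M_\kappa$. We need three observations.

(a) If $G$ is symmetric and positive definite on a compact set, the pair is $\kappa$-regular there for some $\kappa$. Take $\sum(G^{-1})_{ij}S_i\otimes S_j$ plus the orthogonal projection onto $\{E_1,E_2\}^\perp$.

(b) On a compact set, $\kappa$-regularity survives uniformly small smooth changes of $E_i,S_i$ that keep $G$ symmetric. Indeed, for the changed pair let $X_i=S_i-\mathsf AE_i$, and let $E^i$ be the basis of $\operatorname{span}(E_1,E_2)$ dual to $E_i$. Add to $\mathsf A$ the small tensor
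$$\sum_i(X_i\otimes E^i+E^i\otimes X_i)-\sum_{i,j}(X_i:E_j)\,E^i\otimes E^j.$$

(c) By (2), the form $\theta=(E_2v_1-E_1v_2)\cdot dx$ satisfies $d\theta=(G_{12}-G_{21})\,dx_1\wedge dx_2$. Independent symmetric $2\times2$ matrices have no common kernel vector, so $H=E_1^2+E_2^2$ is invertible. The substitution

$$v_1\to v_1+E_2H^{-1}Y,\qquad v_2\to v_2-E_1H^{-1}Y \tag{7}$$

adds an arbitrary form $Y\cdot dx$ to $\theta$.

**Lemma 2.** *Let $Q'\Subset Q$ be concentric open squares and $\Theta=Q\setminus\overline{Q'}$. Let $w$ be a smooth pair on $\overline Q$ that is $\kappa$-regular on $\overline\Theta$ with tensor $\mathsf A$. For every sufficiently small $\delta>0$ the following holds.*

*Suppose that $\mathsf A$ has a measurable extension to $Q'$, with values there in $\mathcal M_{\kappa'}$, for which the solutions $y_i\in u_i+H^2_0(Q)$ of $\operatorname{div}\operatorname{div}(\mathsf AD^2y_i)=0$ satisfy $\|y_i-u_i\|_\infty<\delta$. Let $w'$ be a smooth pair, reciprocal in $\Theta$ and with $W_Q(w')$ symmetric, whose deflections and potentials are $\delta$-close in $C^3$ to those of $w$.*

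*Then for $t\ge t(\kappa')$ the pair $w'$ is equivalent to a pair that obeys $S_i=a\mathsf LD^2u_i$ in $Q'$ for a $t$-design and is $\kappa$-regular on an open subset of full measure in $\Theta$. The deflections change by at most $2\delta$.*

*Proof.* On $\Theta$ replace $\mathsf A$ by a polynomial field close to it in $C^6$. On $Q'$ replace it by a $t$-design, using Lemma 1. We can keep $\|y_i-u_i\|_\infty<\delta$. Let $\eta_i$ be potentials of the moments of the new $y_i$.

Fix a closed frame $\Theta'\subset\Theta$ surrounding $Q'$. Second derivatives of a potential are combinations of first derivatives of its moment field. Hence interior estimates give, after adding null potentials,
$$\|y_i-u_i\|_{C^3(\Theta')}+\|\eta_i-v_i\|_{C^1(\Theta')}\le C\delta.$$
The $y_i$ are analytic in $\Theta$. Their Hessians are independent on $\Theta'$, and therefore off a relatively closed null subset of $\Theta$.

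The forms $\theta(y,\eta)$ and $\theta(w')$ are closed in $\Theta$. By (2) their periods vanish. Their difference is therefore $d\vartheta$, with $\|\vartheta\|_{C^2(\Theta')}\le C\delta$.

Let $\chi$ pass smoothly across $\Theta'$ from $1$ inside to $0$ outside, and form $\chi(y_i,\eta_i)+(1-\chi)(u_i',v_i')$. The form $\theta$ of this pair differs from the closed form $\theta(w')+d(\chi\vartheta)$ by a form supported in $\Theta'$, of size $O(\delta)$ in $C^1$. Remove the difference by (7). The resulting pair is reciprocal. By (b) it is $\kappa$-regular on $\Theta'$ and between $\Theta'$ and $\partial Q$. Between $Q'$ and $\Theta'$ it equals $(y,\eta)$. ∎

**Lemma 3.** *A pair of states that is $\kappa$-regular on a bounded open set is $(t,\varepsilon)$-realizable there for all $t\ge t(\kappa)$ and $\varepsilon>0$.*

*Proof.* Cover half of the measure by finitely many disjoint closed squares in the set. Apply Lemma 2 in each, with $Q'$ of half the side, $w'=w$, and the given tensor as its own extension. The measure of the part not yet occupied by a $t$-design is multiplied by at most $7/8$.

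Repeat on the remaining regular set, changing the deflections by at most $2^{-k}\varepsilon$ at step $k$. The tensors are uniformly bounded and positive, and converge almost everywhere to a $t$-design. The deflections solve Dirichlet problems with fixed data, so they converge strongly in $H^2$. The moments converge in $L^2$, and by Korn's inequality the corrections of the potentials converge in $H^1_0$. ∎

**Lemma 4.** *Let a family of pairs on a closed square $\overline Q$ have deflections and potentials bounded in every $C^k$. Suppose that $W_Q=I$, and that $G$ is symmetric and uniformly positive definite on a fixed neighbourhood of $\partial Q$. Then there is $t_0$ such that all these pairs are $(t,1)$-realizable for $t\ge t_0$.*

*Proof.* By compactness it suffices to treat the pairs close to one member $w$ of the closure of the family. Choose $Q'$ so that $w$ is regular on $\overline\Theta$ and $W_{Q'}(w)$ is positive definite. By Lemmas 2 and 3 we only need bounded, uniformly positive extensions of $\mathsf A$ for which $\|y_i-u_i\|_\infty$ is arbitrarily small. For this purpose we may assume $Q'=(0,1)^2$ and, by linearity, $W_{Q'}(w)=I$.

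Let $1/h$ be a large integer, and put
$$I_1=h\big(\mathbb Z+(\tfrac15,\tfrac25)\big),\quad I_2=h\big(\mathbb Z+(\tfrac35,\tfrac45)\big),\quad\Sigma_j=\{x:\ x_1\in I_j\text{ or }x_2\in I_j\}.$$
The two grids $\Sigma_j$ meet in small *crossing squares*. Joining tangent planes of $u_j$ by a partition of unity, we obtain $u_j^h$, affine on each square of the complement of $\Sigma_j$, with

$$|D^k(u_j^h-u_j)|\le Ch^{2-k},\qquad k=0,1,2. \tag{8}$$

We make two small perturbations that preserve (8). First we change the affine pieces so that, at each crossing square in $Q'$, their increments $\ell_1$ across $\Sigma_1$ and $\ell_2$ across $\Sigma_2$ are linearly independent.

Next we perturb $u_j^h$ in $Q'\cap\Sigma_j$ by a function vanishing to second order at the boundary of this set. In the space of 3-jets the condition $D^2u=0$ has codimension three. The condition that $D^2u$ has rank one and $\partial_\tau^3u=0$ for its kernel vector $\tau$ has codimension two. By Thom's transversality theorem [9], we can arrange that the first never occurs and the second occurs on a discrete set.

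Suppose that $\psi\in H^2(Q')$ satisfies

$$D^2\psi\in\operatorname{span}(D^2u_1^h,D^2u_2^h)\quad\text{a.e. in }Q'. \tag{9}$$

On $O_j=Q'\cap\Sigma_j\setminus\overline\Sigma_{3-j}$ we have $D^2\psi=\lambda D^2u_j^h$. Taking the curl gives $(\operatorname{cof}D^2u_j^h)\nabla\lambda=0$. So $\lambda$ is locally constant where the Hessian is invertible. Off the discrete set, its determinant vanishes on smooth curves transversal to its kernel, and the same equation excludes a jump across them. Thus $\lambda$ is locally constant on $O_j$.

Going round a crossing square and adding the increments of the affine pieces of $\psi$, we get
$$(\lambda_1^+-\lambda_1^-)\ell_1\pm(\lambda_2^+-\lambda_2^-)\ell_2=0,$$
where $\lambda_j^\pm$ are the values on the two adjacent parts of $O_j$. Both differences vanish. Since $Q'\cap\Sigma_j$ is connected,

$$\psi=c_1u_1^h+c_2u_2^h+\ell+\psi_0, \tag{10}$$

with constants $c_j$, an affine $\ell$, and $\psi_0$ supported in the crossing squares.

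Let $\Pi(x)$ project orthogonally onto the complement of the span in (9). In $Q'$ we take
$$\mathsf A=s\Pi+\Big(h+\sum_j\|D^2u_j^h\|_{L^2(O_j)}^{-2}\,1_{O_j}\Big)\mathrm{Id}.$$
As $s\to\infty$, $y_i$ converges uniformly to the function $\psi\in u_i+H^2_0(Q)$ of least energy among those satisfying (9).

Let $\mathcal E$ be the energy of $u_i$ in $\Theta$. A competitor is $u_i^h$, joined to $u_i$ by a cutoff in a layer of width $h$ outside $Q'$. By (8) its energy is $\mathcal E+1+O(h)$.

Put $\phi=\psi-u_i$. By (8), $u_j^h\rightharpoonup u_j$ in $H^2$, and so (10) gives, as $h\to0$,
$$\int_\Theta S_i:D^2\phi=-\int_{Q'}S_i:D^2\phi=1-c_i+o(1)|c|.$$
The energy of $\psi$ in $Q'$ is $|c|^2+h\|D^2\psi\|^2_{L^2(Q')}$. Comparison with the competitor yields
$$\int_\Theta\mathsf AD^2\phi:D^2\phi+\sum_j(c_j-\delta_{ij})^2+h\|D^2\psi\|^2_{L^2(Q')}\le o(1)(1+|c|).$$
Hence $c_j\to\delta_{ij}$ and $\phi\to0$ uniformly on $\overline\Theta$. From (10) on $\partial Q'$ we get $\ell\to0$. Finally, $\|\psi_0\|_\infty\le Ch\|D^2\psi_0\|_{L^2}\le C\sqrt h$. Thus $\psi\to u_i$ uniformly. ∎

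We return to a system as in Theorem 1. Taking linear combinations, we may assume $W_U(w)=I$.

Let $h_0$ be a small dyadic number. The *cells* are the maximal dyadic squares $Q\subset U$ with side $h_Q\le\min(h_0,\operatorname{dist}(Q,\partial U)/100)$. The sides of touching cells differ by a factor of at most two. Their corners are the *nodes*, and the segments between consecutive nodes are the *links*.

Constants $C$ below do not depend on $h_0$, while constants $C'$ may. They depend on $w$ only through $N,p,\Lambda$. Fix a smooth $d$ with $h_Q/C\le d\le h_Q$ and $|D^kd|\le C_kh_Q^{1-k}$ on $Q$.

**Lemma 5.** *There are numbers $\alpha_Q>0$, a smooth system $\bar w$ equivalent to $w$, and matrices $F^\gamma$ on the oriented links, changing sign with the orientation, with the following properties. We have $\sum\alpha_Q^2h_Q^2=1$, $\alpha_Q\le C\alpha_{Q'}$ for touching cells, and $|\bar u_i-u_i|\le Ch_0$. On every cell, for suitable potentials,*

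$$|D^2\bar u_i|+|\nabla\bar v_i|\le C\alpha_Q,\qquad|F^\gamma|\le C'\alpha_Q^2h_Q^2,\qquad W_Q(\bar w)+\sum_{\gamma\subset\partial Q}F^\gamma=\alpha_Q^2h_Q^2I. \tag{11}$$

*If $|w|\le\Lambda$, all $\alpha_Q$ may be taken equal.*

*Proof.* Take $2<r<p$ and $m=(M(|w|^r1_U))^{2/r}$, where $M$ is the Hardy–Littlewood maximal operator. Then $1/C\le\int_Um\le C$. Since $2/r<1$, $m$ is an $A_1$ weight [7], hence doubling, with a constant depending only on $r$. For bounded $w$ take $m=1$. Put $\alpha_Q^2h_Q^2=\int_Qm\big/\int_Um$.

Mollify $u_i$ and the local potentials with an even kernel of radius $d(x)$. This preserves affine functions, so the change of the potentials is well defined on $U$. The inequalities of Poincaré and Korn on $3Q$ give the first estimate in (11), and $|\bar u_i-u_i|\le C\alpha_Qh_Q^2\le Ch_0$. They also give

$$\sum_Q\Big(\sum_{k\le2}h_Q^{2k-4}\|D^k(\bar u_i-u_i)\|_{L^2(Q)}^2+\sum_{k\le1}h_Q^{2k-2}\|D^k(\bar v_i-v_i)\|_{L^2(Q)}^2\Big)<\infty. \tag{12}$$

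Cutting off near $\partial U$, we see from (12) that the systems are equivalent.

The matrices $D_Q=\alpha_Q^2h_Q^2I-W_Q(\bar w)$ have sum zero, and $|D_Q|\le C\int_Qm$. A Lipschitz domain has the chain property [3]: every cell $Q$ is joined to a fixed cell by a chain of distinct cells, consecutive ones sharing a link, such that $Q\subset C'Q'$ for every member $Q'$.

Put $D_Q$ on each link crossed by its chain, oriented as a part of the boundary of the cell being left. Let $F^\gamma$ be the sum of these contributions. This gives the identity in (11). On a link of $Q'$ we have $|F^\gamma|\le C\int_{C'Q'}m$, and doubling gives the required bound. ∎

At a node $\xi$, let $\ell_{\xi,j}$ be the tangent plane of $\bar u_j$, and let $\rho_{\xi,i}=\bar v_i(\xi)+\frac12\operatorname{div}\bar v_i(\xi)\,(x-\xi)$.

To *normalize* on a cell or a link, we subtract these functions at one of its nodes and rescale its side $h$ to $1$. We divide deflections by $\alpha h^2$ and potentials by $\alpha h$, where $\alpha$ belongs to the cell or to a cell adjacent to the link.

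For a link $\gamma$ from $\xi$ to $\xi'$ put
$$P^\gamma_{ij}=\int_\gamma(\bar v_i-\rho_{\xi,i})\cdot d\nabla\bar u_j+F^\gamma_{ij}.$$
After normalization the data at $\xi'$ are bounded by $C$, and $P^\gamma$ by $C'$.

A smooth system $\hat w$ *fits* if $\hat u_j$ has the tangent planes $\ell_{\xi,j}$ at the nodes, if

$$\int_\gamma(\hat v_i-\rho_{\xi,i})\cdot d\nabla\hat u_j=P^\gamma_{ij} \tag{13}$$

on every link, and if $|\hat u_j|\le C$ and $\|\hat u_j\|_{C^2}+\|\hat v_j\|_{C^1}\le C'$ on normalized cells. We shall prescribe only the differences $\hat v_i-\rho_{\xi,i}$. So $\hat v_i-\bar v_i$ is globally defined even when $U$ has holes.

A fitting system is equivalent to $w$, as in (12). By (2), (3) and (11), its work matrix on every normalized cell is $I$. Patching gives the following reduction.

(14) *If a fitting system is $(t,1)$-realizable on all normalized cells, then $w$ is $(t,Ch_0)$-realizable.*

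**Lemma 6.** *Theorem 1 holds for $N\le2$ and systems with $|w|\le\Lambda$.*

*Proof.* If $N=1$, add a state with constant $S_2=D^2u_2$ of norm one such that $W_{12}=W_{21}=0$. These are two linear conditions in a three-dimensional space. So let $N=2$.

Let $q$ be the pair
$$u_1=\tfrac12(x_1^2-x_2^2),\quad u_2=x_1x_2,\quad v_i=(\partial_2u_i,-\partial_1u_i).$$
It satisfies $S_i=D^2u_i$. Near a node $\xi$ we put $\hat w=(\ell_\xi,\rho_\xi)+\alpha q(\cdot-\xi)$. We continue it along a normalized link $[0,1]\times\{0\}$. Vertical links are treated by a quarter turn, which only changes the sign of $q$.

Write $a_j(s)$, $b_j(s)$, $\phi_j(s)$ for the values of $\hat u_j$, $\partial_2\hat u_j$, $\hat v_j$ on the link. Let $Z$ be the matrix with columns $(a_j'',b_j')$. The conditions on $\hat u_j$ at the ends say that $Z=I$ near $0$ and $1$, and prescribe some entries of $\int Z\,ds$ and $\int sZ\,ds$.

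We can meet them with $Z$ invertible. Identify complex numbers with conformal matrices. For large $k$ choose a nowhere vanishing complex function, equal to $1$ near the ends, to $k$ on the middle third, and to $-k/2$ on nearly all the rest. With short transitions, both of its moments have modulus at most one. Correct the moments by a matrix function supported in the middle third. This correction is bounded independently of $k$, so $Z$ is invertible for a fixed large $k$.

Choose $\phi_i$ with the required values near the ends. Condition (13) prescribes $\int\phi_i^TZ\,ds$. We meet it by adding $\chi(s)c_i^TZ^{-1}$ to $\phi_i^T$, where $\chi$ is a bump with integral one. Now put
$$\hat u_j=a_j+x_2b_j+\tfrac12x_2^2(\phi_j^2)',\qquad\hat v_j=\phi_j+x_2\big(-a_j'',\ (\phi_j^1)'-2b_j'\big),$$
where $\phi_j=(\phi_j^1,\phi_j^2)$. This agrees with the given pairs near the ends. On the link $S[\hat v_j]=D^2\hat u_j$, so $G$ is symmetric and positive definite there.

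Apply (7) with $Y=\big(\int_0^{x_2}(G_{12}-G_{21})\,dx_2,\ 0\big)$. This field is $O(x_2^2)$ and vanishes near the ends. The pair becomes reciprocal near the link, and its values and moments on the link are unchanged.

All these choices are bounded in every $C^k$. Moreover $G\ge I/C'$ on a neighbourhood of width $1/C'$. Since $a_j,b_j$ do not depend on $P^\gamma$, we have $|\hat u_j|\le C$ if that width is small. Extend the pair into each normalized cell by a cutoff. The system fits, and Lemma 4 and (14) apply. ∎

*Proof of Theorem 1.* We construct a fitting system from $2N$ piecewise constant functions. The functions $\ell_j$ take values in the affine functions, and the functions $\rho_i$ in the null potentials.

*Step 1: the links.* On a normalized link mark $2N+4N^2$ fixed interior points. At each of them one function jumps. First every $\ell_j$ jumps from zero to its terminal value. Then, for each ordered pair $(i,j)$, we add $P^\gamma_{ij}b$ to $\rho_i$, add $b$ to $\ell_j$, restore $\rho_i$, and restore $\ell_j$. Here $b\in\mathbb R^3$ is a unit vector. Finally every $\rho_i$ jumps from zero to its terminal value. With $[\,\cdot\,]$ denoting a jump,

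$$\sum_\gamma\langle\rho_i,[\ell_j]\rangle=P_{ij}^\gamma. \tag{15}$$

*Step 2: the cells.* We extend each function into a normalized cell so that it jumps only on its own *graph*. This is a finite union of horizontal and vertical segments, meeting the boundary of the cell perpendicularly at that function's marked points. Zero jumps are allowed.

We also choose *boxes*, which are disjoint closed rectangles in the open cell whose sides are transversal to the graphs. We require that graphs of different functions meet only in the interiors of boxes, and that each box meets graphs belonging to at most two of the indices $1,\dots,N$.

To start, take $2N$ different concentric square contours close to the boundary, one for each function. Join the function's marked points perpendicularly to its contour, and let it vanish inside the contour. Put a small box round each crossing.

Given such an arrangement in every cell, mollify the coefficients of $\ell_j,\rho_i$ with radius $\delta d(x)$, for a small fixed $\delta$, and evaluate at $x$. This defines smooth $\hat u_j,\hat v_i$. By (3) and (15) they satisfy (13). The products $\hat S_i:D^2\hat u_j$ vanish outside the boxes. The work matrix of a box $R$ is

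$$B(R)_{ij}=\sum_{\partial R}\langle\rho_i,[\ell_j]\rangle,\qquad\text{and so}\quad\sum_RB(R)=I. \tag{16}$$

For a box containing just a crossing of the graphs of $\rho_i$ and $\ell_j$, this entry is $\pm\langle[\rho_i],[\ell_j]\rangle$.

*Step 3: the off-diagonal entries.* Let $i\ne j$, and let $R,R'$ be boxes with the indices $i,j$. We show how to transfer any amount $c$ of the entry $(i,j)$ between them.

Join them by a path of horizontal and vertical segments that avoids the other boxes and crosses the graphs transversally, away from their vertices. Widen it to a narrow corridor ending just inside $R$ and $R'$. Let $s$ run along the corridor and $y\in(0,3)$ across it. Add

$$c\,b(s)1_{(0,2)}(y)\ \text{ to }\rho_i,\qquad b(s)1_{(1,3)}(y)\ \text{ to }\ell_j, \tag{17}$$

where $b(s)$ is a piecewise constant unit vector in $\mathbb R^3$. Where the corridor crosses an old graph, choose $b$ orthogonal to the jump on that graph. Put a small box round each of the four new crossings there. These boxes have zero work matrices.

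Change $b$ only between consecutive old graphs, inside new boxes that span the corridor. Across the corridor the sum in (16) is $c$ for the entry $(i,j)$ and zero for the other entries. Thus these boxes also have zero work matrices, while $B(R)_{ij}$ and $B(R')_{ij}$ change by $\mp c$.

For each $i\ne j$, collect the entries $(i,j)$ of all the original boxes in one of them. By (16) their sum is zero. Every $B(R)$ is now diagonal.

Add paths with zero jumps, and boxes round their crossings, so that for each $i$ the graphs of $\ell_i$ and $\rho_i$ have a connected union. The geometry depends only on $N$ and on the division of the cell's sides into links. There are therefore finitely many geometries. The values of $\ell_j$ are bounded by $C$, and those of $\rho_i$ by $C'$.

*Step 4: the diagonal entries.* For each $i$ take, within the cell, the $r$-neighbourhood in the maximum norm of its two graphs, and remove the boxes. For small $r$ the components so obtained are disjoint Lipschitz polygons. These polygons and the boxes will be called *pieces*. Take the radius of mollification less than $r/4$. Then on each piece only the states with its one or two indices are nonzero. Outside the pieces all curvatures and moments vanish.

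The $k_i$ pieces with index $i$ form a connected family, adjacent along segments, and their entries $(i,i)$ have sum $1$. Each common segment has a part near which all curvatures and moments vanish. Choose smooth $\phi,\psi$ supported there with $\int\psi\cdot d\nabla\phi=1$ along the segment. By (2), adding $(\phi,c\psi)$ to $(\hat u_i,\hat v_i)$ transfers the amount $c$ of the entry $(i,i)$ across the segment and changes no other entry. Along a spanning tree we make this entry equal to $1/k_i$ on each of these pieces.

The final system fits. On each piece its nonzero states satisfy the assumptions of Lemma 6 with uniform constants, and there are finitely many shapes of pieces. The other states obey (5) for any design. Patching and (14), with $Ch_0\le\varepsilon$, complete the proof. ∎

## 2. The Existence Theorem

Let $\Omega\subset\mathbb R^2$ be a bounded simply connected Lipschitz domain. Its boundary is divided into a clamped part $\Gamma_1$, a simply supported part $\Gamma_2$, and a nonempty relatively open free part $\Gamma_3$. As in [2], put
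$$V=\{v\in H^2(\Omega):\ v=0\text{ on }\Gamma_1\cup\Gamma_2,\ \partial v/\partial n=0\text{ on }\Gamma_1\},\qquad K=\{v\in V:\ v\ge\varphi\},$$
$$[A(e)u,v]=\int_\Omega e^3\,\mathsf LD^2u:D^2v,\qquad\mathsf LF=\frac{E}{12(1-\nu^2)}\big((1-\nu)F+\nu(\operatorname{tr}F)I\big),$$
with $E>0$ and $0<\nu<1$. Let $U_{ad}$ consist of all $e\in L^\infty(\Omega)$ with $\operatorname{ess\,inf}e>0$. We assume:

(18) $V$ contains no nonzero affine function.

(19) $\varphi\in C(\overline\Omega)$, $\varphi<0$ on $\partial\Omega$, and $\max\varphi>0$.

(20) $f_i=g+\mu_i$ for $i=1,\dots,N$, where $g\in H^{-2}(\Omega)$ has compact support in $\Omega$, and the $\mu_i$ are distinct finite signed measures on $\Gamma_3$.

The deflection $u_i(e)\in K$ is the unique solution of

$$[A(e)u_i(e),v-u_i(e)]\ge[f_i,v-u_i(e)]\quad\text{for every }v\in K. \tag{21}$$

**Problem P.** Given $z_d\in L^2(\Gamma_3)^N$, minimize $\hat J(e)=\sum_i\int_{\Gamma_3}(u_i(e)-z_{d,i})^2\,ds$ over $U_{ad}$.

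**Theorem 2.** *Assume (18)–(20). Let $z_1,\dots,z_N\in V\cap W^{2,p}(\Omega)$, $p>2$, satisfy $z_i>\varphi$ on $\partial\Omega$. There is $e\in U_{ad}$ with $u_i(e)=z_i$ on $\Gamma_3$ for all $i$ if and only if*

$$\sum_{l=1}^k\int_{\Gamma_3}(z_{i_l}-z_{i_{l+1}})\,d\mu_{i_l}>0 \tag{22}$$

*for all $k\ge2$ and all distinct $i_1,\dots,i_k$, where $i_{k+1}=i_1$.*

*In that case $e$ can be chosen with at most $N+3$ values, constant on any given compact subset of $\Omega$, and such that $u_i(e)-z_i\in H^2_0(\Omega)$.*

*Proof.* Suppose that $u_i=u_i(e)$ equals $z_i$ on $\Gamma_3$. There is no contact near $\partial\Omega$, so (21) is an equation there. Since the $\mu_i$ are distinct, so are the $u_i$. Insert $v=u_{i_{l+1}}$ in the inequality for $u_{i_l}$ and add. The terms with $g$ cancel, and the sum in (22) is at least
$$\tfrac12\sum_l[A(e)(u_{i_l}-u_{i_{l+1}}),\,u_{i_l}-u_{i_{l+1}}]>0.$$

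Conversely, assume (22). We shall use contact forces to make the work matrix symmetric and positive definite.

*Step 1: the required work matrix.* Put $F_{ij}=\int z_j\,d\mu_i$. For small $\varepsilon>0$ the numbers $F_{ii}-F_{ij}-2\varepsilon$, $i\ne j$, have nonnegative sums over all cycles. Following Rockafellar [16], let $\Psi_i$ be their least sum over paths from $i$ to $1$. Then

$$\Psi_i-\Psi_j+2\varepsilon\le F_{ii}-F_{ij},\qquad i\ne j. \tag{23}$$

Define
$$T_{ij}=\Psi_i+\Psi_j+\varepsilon\delta_{ij}-F_{ij}-\beta,$$
with $\beta$ so large that every $T_{ii}$ is negative. By (23), $T_{ij}\ge T_{ii}+\varepsilon$ for $j\ne i$. Completing the square shows that the symmetric matrix

$$F_{ij}+T_{ij}+\vartheta=\vartheta-\beta+\Psi_i+\Psi_j+\varepsilon\delta_{ij} \tag{24}$$

is positive definite when $\vartheta>\beta+\sum\Psi_i^2/\varepsilon$.

*Step 2: a contact common to all loads.* Choose a smooth simply connected $\Omega_0\Subset\Omega$ containing $\operatorname{supp}g$, the set $\{\varphi\ge0\}$, and the given compact set. Fix a constant $b_0\in(0,\max\varphi)$. For a subdomain $\Omega_k$ we write $(y,\zeta)_k=\int_{\Omega_k}\mathsf LD^2y:D^2\zeta$.

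Let $y_0\in b_0+H^2_0(\Omega_0)$ solve the obstacle problem with load $g$ and constant stiffness $e^3=\sigma_0$. Its contact force $\lambda_0\ge0$ is a measure on the compact set $\{y_0=\varphi\}$. The functional
$$T_0(\zeta)=[g+\lambda_0,\zeta]-\sigma_0(y_0,\zeta)_0$$
vanishes on $H^2_0(\Omega_0)$. Hence
$$\sigma_0(y_0,y_0)_0=[g,y_0-b_0]+\int(\varphi-b_0)\,d\lambda_0.$$
As $b_0<\max\varphi$, the quantity $(y_0,y_0)_0$ has a positive lower bound. Thus $\lambda_0(\Omega_0)\to\infty$ as $\sigma_0\to\infty$. We fix $\sigma_0$ so that (24) is positive definite for
$$\vartheta=T_0(y_0)=T_0(b_0)=b_0\big([g,1]+\lambda_0(\Omega_0)\big).$$

*Step 3: one contact for each load.* Choose distinct points $x_1,\dots,x_N\in\Omega\setminus\overline\Omega_0$, and discs $\Omega_i$ round them of a small radius $r$. Put
$$\omega=r+\max_i\operatorname{osc}_{\Omega_i}\varphi,\qquad b_i=\varphi(x_i)+\omega,\qquad q_i=b_i-2\omega\big(1-|x-x_i|^2/r^2\big).$$
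Then $b_i>\varphi$ on $\overline\Omega_i$. Let $y_i\in q_i+H^2_0(\Omega_i)$ solve the obstacle problem with stiffness $1$ and no load. Let $\lambda_i$ be its contact force and $m_i$ the mass of $\lambda_i$.

Since $(y_i-q_i)(x_i)\ge\omega$, the Sobolev inequality gives $(q_i,q_i)_i\le C(y_i-q_i,y_i-q_i)_i$, with $C$ independent of $r$. The quadratic $q_i$ is orthogonal to $H^2_0(\Omega_i)$. Therefore
$$0<(y_i,y_i)_i\le C(y_i-q_i,y_i-q_i)_i=C\int(\varphi-q_i)\,d\lambda_i\le C\omega m_i.$$

Put $T_i(\zeta)=\sigma_i\big(\int\zeta\,d\lambda_i-(y_i,\zeta)_i\big)$. Then
$$T_i(y_i)=\sigma_im_i\big(\varphi(x_i)+O(\omega)\big),\qquad T_i(b)=\sigma_im_ib\quad\text{for constants }b.$$
As $\varphi(x_i)<0$, we can choose $\sigma_i>0$ with $T_i(y_i)=T_{ii}$. Then $T_i(b_i)\to T_{ii}$ as $r\to0$. Since $T_{ij}\ge T_{ii}+\varepsilon$, for small $r$ there are constants $b_{ij}\ge b_i$ with $T_i(b_{ij})=T_{ij}$ for $j\ne i$.

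*Step 4: the rest of the plate.* The set $U=\Omega\setminus\bigcup_{k=0}^N\overline\Omega_k$ is a connected Lipschitz domain. Put $u_j=y_0$ on $\Omega_0$, $u_j=y_j$ on $\Omega_j$, and $u_j=b_{ij}$ on $\Omega_i$ for $i\ne0,j$.

Each $y_k$ is biharmonic near $\partial\Omega_k$, and therefore smooth up to it. All the boundary values exceed $\varphi$. By a partition of unity we extend $u_j$ to an element of $V$ that belongs to $W^{2,p}(U)$, equals $z_j$ near $\partial\Omega$, and exceeds $\varphi$ on $\overline U$.

Each $T_k(\zeta)$ is an integral of $\zeta$ and $\partial\zeta/\partial n$ over $\partial\Omega_k$ with smooth densities. Let $p'=p/(p-1)$. By (18), $\|\zeta\|_{W^{2,p'}(U)}\le C\|D^2\zeta\|_{L^{p'}(U)}$ on $V$. Also $W^{2,p'}(U)\subset C(\overline U)$. The Hahn–Banach theorem thus gives symmetric fields $S_i\in L^p(U)$ with

$$\int_US_i:D^2\zeta=\int\zeta\,d\mu_i+T_0(\zeta)+T_i(\zeta)\quad\text{for every }\zeta\in V. \tag{25}$$

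The $(u_i,S_i)$ are states on $U$, and their work matrix is (24). Apply Theorem 1 with a tolerance so small that $\tilde u_i>\varphi$ on $\overline U$. Put $e^3=a$ on $U$, and $e^3=\sigma_k$, $\tilde u_i=u_i$ on $\Omega_k$. By (4) and (25),
$$[A(e)\tilde u_i,\zeta]=[f_i+\lambda_0+\sigma_i\lambda_i,\zeta]\quad\text{for every }\zeta\in V.$$
Moreover $\tilde u_i\in K$, and $\tilde u_i=\varphi$ on the supports of $\lambda_0$ and $\lambda_i$. Hence $\tilde u_i$ solves (21), and all the assertions follow. ∎

**Corollary.** *Assume (18)–(20) and $\mu_i\in L^2(\Gamma_3)$. Let $\mathcal C\subset L^2(\Gamma_3)^N$ be the closed convex set defined by $z_i\ge\varphi$ and by (22) with $\ge$ in place of $>$. Let $z^*$ be the projection of $z_d$ onto $\mathcal C$. Then*
$$\inf_{U_{ad}}\hat J=\|z^*-z_d\|^2,$$
*and the solutions of Problem P are exactly the thicknesses with edge deflections $z^*$. If the $z_i^*$ are traces of functions satisfying the assumptions of Theorem 2, a solution exists if and only if $z^*$ satisfies (22).*

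*Proof.* The first part of the preceding proof shows that all edge deflections lie in $\mathcal C$. The tuple $(\mu_i)$ satisfies (22). So does a small multiple $z^0$ of a bounded approximation of it, and we can have $z^0_i>\varphi$.

For $z\in\mathcal C$ and $0<s<1$, the tuple $(1-s)z+sz^0$ satisfies (22). It is an $L^2$ limit of traces of smooth functions that vanish near $\Gamma_1\cup\Gamma_2$ and exceed $\varphi$ on $\partial\Omega$. Condition (22) is open, so by Theorem 2 the attainable tuples are dense in $\mathcal C$. The assertions follow from the uniqueness of the projection and Theorem 2. ∎

**Remark.** The assumption $\max\varphi>0$ cannot be omitted. If $\varphi\le0$ and $g=0$, the choice $v=0$ in (21) forces $\int z_i\,d\mu_i\ge0$.

The bounds of the constructed thickness depend on the data, and we have no explicit estimate of them. The attainable set for prescribed bounds $m\le e\le M$ is not determined here. Nor do we treat distributed loads that reach the boundary or differ between the load cases.

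## 3. The Example

We compare the plate with and without the obstacle, taking $g=0$.

Let first $K=V$, and let the $\mu_i$ be linearly independent. Then targets $z_i\in V\cap W^{2,p}(\Omega)$, $p>2$, are attained on $\Gamma_3$ if and only if the matrix $\big(\int z_j\,d\mu_i\big)$ is symmetric and positive definite. Two values of the thickness suffice. Necessity follows from $\int z_j\,d\mu_i=[A(e)u_i,u_j]$. For sufficiency, represent $\mu_i$ by $S_i\in L^p(\Omega)$ as in (25), and apply Theorem 1 with $U=\Omega$.

Now let $\mu_1$ and $\mu_2$ be unit forces at two distinct points $P,Q\in\Gamma_3$. Without the obstacle, two edge curves are attainable precisely when
$$z_1(Q)=z_2(P),\qquad z_1(P)>0,\qquad z_1(P)z_2(Q)>z_1(Q)^2.$$
With any obstacle satisfying (19), two curves as in Theorem 2 are attainable precisely when
$$z_1(P)+z_2(Q)>z_1(Q)+z_2(P).$$
The contact removes the reciprocity condition altogether.

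Finally, let the load cases be forces $s_1<\dots<s_N$ at one point $P$. By the rearrangement inequality, (22) says that $z_1(P)<\dots<z_N(P)$. Thus every finite strictly increasing table of forces and deflections above $\varphi(P)$ is produced exactly by one plate. The shape of the rest of the free edge can be prescribed for each of the forces, within the class of Theorem 2.

## REFERENCES

[1] ANTONIĆ, N., BALENOVIĆ, N.: Optimal design for plates and relaxation. Math. Commun. 4, 1999.

[2] BOCK, I., LOVÍŠEK, J.: An optimal control problem for an elliptic variational inequality. Math. Slovaca 33, 1983, 23–28.

[3] BOJARSKI, B.: Remarks on Sobolev imbedding inequalities. Lecture Notes in Math. 1351, Springer 1988, 52–68.

[4] BURAZIN, K., JANKOV, J., VRDOLJAK, M.: Homogenization of elastic plate equation. Math. Model. Anal. 23, 2018, 190–204.

[5] CAMAR-EDDINE, M., SEPPECHER, P.: Determination of the closure of the set of elasticity functionals. Arch. Ration. Mech. Anal. 170, 2003, 211–245.

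[6] CIARLET, P. G., CIARLET, P., Jr.: Another approach to linearized elasticity and a new proof of Korn's inequality. Math. Models Methods Appl. Sci. 15, 2005, 259–271.

[7] COIFMAN, R. R., ROCHBERG, R.: Another characterization of BMO. Proc. Amer. Math. Soc. 79, 1980, 249–254.

[8] CURTIS, E. B., INGERMAN, D., MORROW, J. A.: Circular planar graphs and resistor networks. Linear Algebra Appl. 283, 1998, 115–150.

[9] GOLUBITSKY, M., GUILLEMIN, V.: Stable Mappings and Their Singularities. Springer 1973.

[10] GUEVARA VASQUEZ, F., MILTON, G. W., ONOFREI, D.: Complete characterization and synthesis of the response function of elastodynamic networks. J. Elasticity 102, 2011, 31–54.

[11] IWANIEC, T., VERCHOTA, G. C., VOGEL, A. L.: The failure of rank-one connections. Arch. Ration. Mech. Anal. 163, 2002, 125–169.

[12] KANG, H., MILTON, G. W., WANG, J.-N.: Equivalence of inverse problems for 2D elasticity and for the thin plate with finite measurements and its applications. arXiv:1203.3833.

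[13] MILTON, G. W., CHERKAEV, A. V.: Which elasticity tensors are realizable? J. Eng. Mater. Technol. 117, 1995, 483–493.

[14] MÜLLER, S., ŠVERÁK, V.: Convex integration with constraints and applications to phase transitions and partial differential equations. J. Eur. Math. Soc. 1, 1999, 393–422.

[15] OPENAI: Nonuniqueness for bounded measurable scalar conductivities in three dimensions. Preprint, github.com/openai/math, 2026.

[16] ROCKAFELLAR, R. T.: Characterization of the subdifferentials of convex functions. Pacific J. Math. 17, 1966, 497–510.

[17] ZHIKOV, V. V., KOZLOV, S. M., OLEINIK, O. A., HA TIEN NGOAN: Averaging and G-convergence of differential operators. Russian Math. Surveys 34, No. 5, 1979, 69–147.
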